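# Path Diversity over Overlapping Paths: Loss Exponent and Near-Optimal Rate Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paths that share links do not lose packets independently. This paper studies a Maximum Distance Separable (MDS) code of rate $R=1-\alpha$ whose packets are spread over an arbitrary family of overlapping paths. The links are independent, each delivers a random fraction of its packets, the relays only forward, and the block is treated as a fluid. Without bandwidth limits, we prove that the best exponent of the probability of irrecoverable loss lies between $R\mathcal F$ and $(1+o(1))\mathcal F$, where $\mathcal F$ is the value of a concave flow problem. The error term is explicit. It vanishes when $\mathcal F$ is large compared with the outage exponent of one link times the logarithm of the number of links. The lower bound is attained by a Wardrop equilibrium, which can be approximated in polynomial time when the paths are listed or are all the paths of a graph. Under bandwidth limits, the same guarantee holds if the limits may be exceeded by a factor $1/R$. A loss of order $\alpha$ is necessary: for listed paths and fixed $\alpha\le1/3$, it is NP-hard to estimate the exponent within $1-\alpha/2$, or to find an allocation within $1-\alpha/8$. We also obtain the exact exponent for large bundles of links under an explicit convexity condition. For Gilbert-Elliott links with evenly spaced packets, no bandwidth limits and $\alpha\le1/4$, the guarantee is $R/(1+4\alpha)$.

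## I. Introduction

Spreading a coded block over several paths protects it against a burst of losses on any one of them. Nguyen and Zakhor [2] studied this use of *Forward Error Correction* (FEC) for two paths. Fashandi, Oveis Gharan and Khandani [1] treated many independent paths. They showed that the probability of irrecoverable loss decays exponentially in the number of paths, and they found the allocation with the best exponent.

In a real network, the available paths overlap. The approach of [1] is to select independent paths first and to allocate the rate afterwards. This can discard almost all of the available diversity. There are networks in which every two paths share a lossy link, while the loss probability can still be made exponentially small (Remark II). The underlying question is how much diversity a network offers, and which allocation obtains it.

Later work on allocation has mostly retained independence. References [3] and [4] study the equivalent problem for storage nodes, the latter through Chernoff bounds. Reference [5] gives an approximation scheme with additive error. Pairs of paths with shared risks are studied in [6]. Reference [7] treats general graphs whose links are either on or off, in the limit of vanishing failure probabilities. The flow bounds of [8] and [9] concern exponents in the block duration, with relays that may process what they receive. To our knowledge, no earlier result determines the optimal end-to-end exponent within a constant factor for arbitrary overlaps and non-vanishing losses.

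Mathematically, the problem is to minimize the lower tail of a multilinear polynomial over its coefficients. Janson's inequality [10] bounds such tails. Kozma and Samotij [11] show that product measures give the right exponent for uniform hypergraphs with small codegrees. Lyons [12] relates percolation on trees to electrical conductance. Our achievability proof follows Janson's method of differentiating the Laplace transform, and our converse uses the standard change of measure, as in [11, Theorem 7]. The new point is that these two bounds nearly meet at a traffic equilibrium in the sense of Wardrop [13] and Beckmann, McGuire and Winsten [14]. No condition on the overlaps or on the path lengths is needed.

In this work, each link is given a length that grows with its load. Weight is added to the paths until every used path has length $\log(1/R)$ and no path is shorter. For independent links, in the fluid model and without bandwidth limits, this allocation achieves a fraction $R$ of the optimal exponent, up to an explicit error term. At the code rate $0.9$ used in the simulations of [1], the guarantee is 90% in every topology. For independent paths, the rule reduces to the allocation of [1]. We then show that, unless P = NP, the loss of any polynomial-time algorithm for listed paths is also of order $1-R$.

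Section II gives the model. Section III contains the performance bounds, including those for bandwidth limits, bundled links and Gilbert-Elliott links. Section IV gives the algorithm and the hardness result, and Section V concludes. Proofs are in the appendices.

## II. System Modeling and Formulation

### A. Link Model

The network has $m$ links and a finite family $\Gamma$ of admissible paths. Each path is regarded as a set of links. The family may be a list of overlay routes, or the set of all source-destination paths of a directed graph.

During a block, link $e$ has a random *delivery ratio* $y_e\in[0,1]$, with $\mathbb E\{y_e\}>0$. The ratios of different links are independent. Given $y_e$, the link passes each packet independently with probability $y_e$. A link is *on/off* if $y_e\in\{0,1\}$.

Each link is either *lossless*, meaning $y_e=1$, or *lossy*, meaning
$$\mathbb P\{y_e=0\}\ge e^{-\beta}.$$
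We call the event $y_e=0$ an *outage*, and $\beta$ the outage exponent. Every path is assumed to contain a lossy link. Let $L\le m$ be the smallest number of lossy links that meet all the paths, and put
$$B=(1+\beta)(1+\log L).$$
Logarithms are natural.

### B. FEC Model

The source uses an $[N,K]$ MDS code with rate $R=K/N\in(0,1)$. We write
$$\alpha=1-R,\qquad \ell=\log(1/R).$$
A fraction $\rho_\gamma$ of the block is sent on path $\gamma$. The relays neither recode nor duplicate packets. As in the continuous approximation of [1], the delivered fraction and the probability of irrecoverable loss are
$$Z=\sum_{\gamma\in\Gamma}\rho_\gamma\prod_{e\in\gamma}y_e,\qquad P_E(\rho)=\mathbb P\{Z<R\}. \tag{1}$$
The model of [1] is the case in which each path is a separate single link.

### C. Rate Allocation Problem

Let $W_e\in(0,\infty]$ be the bandwidth of link $e$, divided by the total sending rate. The set of feasible allocations is
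$$\mathcal A(W)=\Big\{\rho\ge0:\ \sum_\gamma\rho_\gamma=1,\ \ \sum_{\gamma\ni e}\rho_\gamma\le W_e\ \text{ for all }e\Big\},$$
which is assumed to be nonempty. The *exponent* of $\rho$ is $\log(1/P_E(\rho))$. The optimal exponent is
$$U(W)=\sup_{\rho\in\mathcal A(W)}\log\frac1{P_E(\rho)}.$$
This problem includes the selection of the paths. When there are no bandwidth limits, we omit $W$.

## III. Performance Analysis of FEC on Overlapping Paths

### A. Arbitrary Overlaps

Let $P_e$ be the law of $y_e$. For $\lambda\ge0$, let $P_e^\lambda$ be the *tilted* law, whose density with respect to $P_e$ is proportional to $e^{-\lambda y_e}$. This density is at most $e^\beta$. Define
$$v_e(\lambda)=\frac{\mathbb E\{y_ee^{-\lambda y_e}\}}{\mathbb E\{e^{-\lambda y_e}\}},\qquad d_e(\lambda)=-\log v_e(\lambda).$$
Thus $v_e(\lambda)$ is the tilted mean. We call $d_e(\lambda)$ the *length* of the link under load $\lambda$. The tilted variance is $-v_e'$, so
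$$0\le -v_e'\le v_e(1-v_e). \tag{2}$$
For a lossy link, $v_e$ decreases strictly to zero.

The rate function of the link is
$$I_e(s)=\sup_{\lambda\ge0}\big[-\lambda s-\log\mathbb E\{e^{-\lambda y_e}\}\big],$$
which is $u(1-s)$ in the notation of [1]. With $D(\cdot\|\cdot)$ denoting relative entropy,
$$D(P_e^\lambda\|P_e)=I_e(v_e(\lambda))=\int_0^\lambda\big(v_e(x)-v_e(\lambda)\big)\,dx. \tag{3}$$

For path weights $w\ge0$, define the loads $F_e=\sum_{\gamma\ni e}w_\gamma$ and the function
$$\Phi(w)=\ell\sum_\gamma w_\gamma-\sum_e\int_0^{F_e}d_e(x)\,dx.$$
It is concave because each $d_e$ is nondecreasing. The *flow value* and the *cut value* of the network are
$$\mathcal F(W)=\max\{\Phi(\theta\rho):\ \theta\ge0,\ \rho\in\mathcal A(W)\},$$
$$\mathcal D=\min\Big\{\sum_eI_e(s_e):\ s\in[R,1]^m,\ \ \prod_{e\in\gamma}s_e\le R\ \text{ for all }\gamma\Big\}.$$
The cut value is the least cost of degrading the links until no path delivers more than $R$ on average.

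The following two lemmas are proved in Appendices A and B.

**Lemma I.** For every allocation $\rho$ and every $\theta\ge0$, with $w=\theta\rho$,
$$\log\frac1{P_E(\rho)}\ \ge\ -\log\mathbb E\{e^{-\theta(Z-R)}\}\ \ge\ \int_0^1\sum_\gamma w_\gamma\Big(\prod_{e\in\gamma}v_e(\tau F_e)-R\Big)d\tau\ \ge\ R\,\Phi(w). \tag{4}$$

**Lemma II.** Let $Q$ be a product of link laws $Q_e$ with $dQ_e/dP_e\le e^\beta$, and let $D=\sum_eD(Q_e\|P_e)$. If $\mathbb E_Q\{Z\}\le R$ for the allocation $\rho$, then
$$\log\frac1{P_E(\rho)}\le\big(\sqrt D+2\sqrt B\big)^2.$$

The main theorem is proved in Appendix C.

**Theorem I.** For every network of Section II and all bandwidths $W$,
$$R\,\mathcal F(W)\ \le\ U(W)\ \le\ \Big(\sqrt{\mathcal F(W/R)}+2\sqrt B\Big)^2. \tag{5}$$
Without bandwidth limits,
$$R\,\mathcal D\ \le\ R\,\mathcal F\ \le\ U\ \le\ \big(\sqrt{\mathcal D}+2\sqrt B\big)^2. \tag{6}$$
In this case, $w\ge0$ maximizes $\Phi$ if and only if
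$$\prod_{e\in\gamma}v_e(F_e)\le R\quad\text{for all }\gamma,\qquad\text{with equality whenever }w_\gamma>0. \tag{7}$$
If $\mathcal F>0$, the allocation proportional to such a $w$ has exponent at least $R\mathcal F$.

Condition (7) is a Wardrop equilibrium: every used path has length $\ell$, and no path is shorter. By (6), it achieves a fraction $R-o(1)$ of the optimum along any sequence of networks with $U/B\to\infty$.

**Remark I.** If the paths are separate single links, (7) gives $v_e(w_e)=R$ when $\mathbb E\{y_e\}>R$, and $w_e=0$ otherwise. This is the allocation of [1, Theorem II]. The integral in (4) then equals $\sum_eI_e(R)=\mathcal D$, so the factor $R$ is not lost. With overlaps, the quality threshold of [1] is applied after each link has been tilted by all the weight that crosses it.

**Remark II.** Take $k$ paths, with a separate link shared by each pair. Let each link be on/off, and on with probability $q=R^{1/(2k-2)}$. No two paths are independent, and a single path has $P_E=1-\sqrt R$. Now set every $w_\gamma=1/4$, so that $F_e=1/2$. Since
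$$d_e(\lambda)=\log\big(1+(1/q-1)e^\lambda\big)\le e^\lambda\log(1/q),$$
each path has length at most $e^{1/2}\ell/2$. Hence $\Phi(w)\ge0.04\,k\ell$, and $P_E$ decays exponentially in $k$.

**Remark III.** The lower bound also applies to finite blocks. Let each of $N\ge2\theta$ packets choose its path independently from $\rho$, and let $X$ of them arrive. With $1-e^{-t}=\theta/N$, we have $\mathbb E\{e^{-tX}\}=\mathbb E\{(1-\theta Z/N)^N\}\le\mathbb E\{e^{-\theta Z}\}$. Since $Nt\le\theta+\theta^2/N$, inequality (4) gives $\mathbb P\{X<K\}\le\exp(-R\Phi(w)+R\theta^2/N)$.

### B. Bundled Links

Reference [1] fixes the path types and lets the number of paths of each type grow. The corresponding limit for a general network replaces each link by $n$ independent copies. A path may use any copy of each of its links. Let $U_n$ be the optimal exponent of this network, and let $\mathcal D$ refer to the original one. The next theorem is proved in Appendix D.

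**Theorem II.** Suppose that there are no bandwidth limits, and that every link is lossy and satisfies
$$v_e\Big(\frac1{1-R^2}\Big)\le R^2. \tag{8}$$
Then $\lim_{n\to\infty}U_n/n=\mathcal D$.

For $R=0.9$, condition (8) holds for every on/off link with failure probability at least $0.0013$.

**Remark IV.** Overlap can help even when disjoint paths use all the links. Take two hops, each with $n$ on/off links that are on with probability $q>\sqrt R$, and assume (8). Then $n$ disjoint paths give the exponent $nD(R\|q^2)+o(n)$, where $D$ is the binary relative entropy. All $n^2$ paths give $2nD(\sqrt R\|q)+o(n)$. The second coefficient is larger, by the strict data processing inequality.

### C. Gilbert-Elliott Links

For bursty links in series, the delivered fraction depends on whether the bursts coincide. We therefore consider a model that keeps track of time.

Let $Y_e(t)$, $0\le t\le T$, be independent stationary two-state Markov processes. The good state $1$ is left at rate $\mu_g$, and the bad state $0$ at rate $\mu_b$. Their stationary probabilities are $\pi_g$ and $\pi_b$. All these parameters may depend on the link. Propagation delays are neglected, and the packets of each path are evenly spaced, so that
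$$Z=\frac1T\int_0^T\sum_\gamma\rho_\gamma\prod_{e\in\gamma}Y_e(t)\,dt. \tag{9}$$
We define $v_e$, $I_e$ and $\mathcal F$ from $y_e=\frac1T\int_0^TY_e(t)\,dt$, and take $\beta$ to be the largest value of $\mu_bT+\log(1/\pi_b)$.

For one link and a step function $z\ge0$, let $s^z(t)$ be the probability that $Y(t)=1$ under the law tilted by $\exp(-\int_0^Tz(t)Y(t)\,dt)$. For $0<s\le\pi_g$, put
$$J(s)=D(s\|\pi_g)+T\Big(\sqrt{\mu_b(1-s)}-\sqrt{\mu_gs}\Big)^2.$$

**Lemma III.** A Gilbert-Elliott link has the following properties.

1. If $z\le\tilde z$, then $s^z(t)\ge s^{\tilde z}(t)$ for all $t$.
2. For constant $z$, the function $s^z$ is convex and symmetric about $T/2$.
3. For $0<s\le\pi_g$, there is a law with density at most $e^\beta$ and relative entropy $J(s)$ under which $\mathbb P\{Y(t)=1\}=s$ for all $t$. Moreover, $J(s)\le2I(s)$.
4. For $0\le\delta\le1/4$, we have $J(\pi_g(1-2\delta))\le8J(\pi_g(1-\delta))$.

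**Theorem III.** In the model (9), Lemma I remains valid, and
$$R\,\mathcal F(W)\le U(W)\le\Big(\sqrt{2\mathcal F(W/R)}+2\sqrt B\Big)^2.$$
If there are no bandwidth limits and $\alpha\le1/4$, then
$$R\,\mathcal F\le U\le\Big(\sqrt{(1+4\alpha)\mathcal F}+2\sqrt B\Big)^2.$$

The proofs are in Appendices E and F.

## IV. Near-Optimal Rate Allocation

We assume that the lengths $d_e(\lambda)$ can be approximated efficiently, as is the case for finitely supported rational laws and for Gilbert-Elliott links. Given $\epsilon>0$, the algorithm is as follows.

1. Set $\Theta=\beta m/R$ and $h=\epsilon/(2m\Theta)$.
2. Replace each $d_e$ on $[0,\Theta]$ by a nonnegative, nondecreasing rational step function that is within $h$ of it.
3. Maximize the resulting piecewise linear version of $\Phi$ subject to $w\ge0$, $\theta=\sum_\gamma w_\gamma\le\Theta$ and $F_e\le\theta W_e$.
4. Output $w/\theta$, or any feasible allocation if $\theta=0$.

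**Theorem IV.** Let $\Gamma$ be given as a list, or as the set of all source-destination paths of a directed graph. The algorithm runs in time polynomial in the input length, $\beta$, $1/R$ and $1/\epsilon$. It returns an allocation in $\mathcal A(W)$ with exponent at least $R\mathcal F(W)-\epsilon$. In the model (1), running it with the bandwidths $W/R$ gives an exponent of at least
$$R\,\max\Big\{0,\ \sqrt{U(W)}-2\sqrt B\Big\}^2-\epsilon.$$

The algorithm thus loses at most a fraction $\alpha+o(1)$ of the exponent when $U/B\to\infty$. For listed paths, this order cannot be improved.

**Theorem V.** Fix a rational $\alpha\in(0,1/3]$. Consider listed paths over identical on/off links, without bandwidth limits. Each of the following tasks is NP-hard.

1. Computing a number in $[cU,U]$, for any constant $c$ with $\alpha/\ell<c\le1$. This includes $c=1-\alpha/2$.
2. Computing an allocation with exponent at least $cU$, for any constant $c$ with $\frac12+\frac\alpha{\alpha+\ell}<c\le1$. This includes $c=1-\alpha/8$.

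Both statements hold on families of instances with $U/B\to\infty$.

The proofs are in Appendices G and H.

## V. Conclusion

We have studied end-to-end FEC over paths with arbitrary overlaps. For independent links in the fluid model (1), a concave flow problem determines large optimal exponents within a factor equal to the code rate. With bandwidth limits, the comparison also relaxes the limits by that factor. The allocation is a traffic equilibrium that extends the rule of [1], and for listed paths its loss is of the smallest order possible in polynomial time, unless P = NP.

Several questions are left open. The best constant in front of $\alpha$ is not determined. The hardness result does not cover the case in which all the paths of a graph are admissible. Finally, the guarantee is weak for codes of very low rate.

## Appendix A: Proof of Lemma I

The first inequality is Markov's inequality.

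For the second, put $S=\theta Z$, and let $\mathbb E_\tau$ denote expectation under the joint law tilted by $e^{-\tau S}$. Differentiation in $\tau$ gives
$$-\log\mathbb E\{e^{-S}\}=\int_0^1\mathbb E_\tau\{S\}\,d\tau. \tag{10}$$
When all the other links are fixed, $S$ is an affine function of $y_e$ with a slope $a\in[0,F_e]$. The conditional law of $y_e$ under the tilt is therefore $P_e^{\tau a}$. Its mean is $v_e(\tau a)\ge v_e(\tau F_e)$. Applying this to one factor at a time gives
$$\mathbb E_\tau\Big\{\prod_{e\in\gamma}y_e\Big\}\ge\prod_{e\in\gamma}v_e(\tau F_e). \tag{11}$$
Equations (10) and (11) prove the second inequality.

For the third, $e^x\ge1+x$ implies
$$\prod_{e\in\gamma}v_e(\tau F_e)-R\ \ge\ R\Big(\ell-\sum_{e\in\gamma}d_e(\tau F_e)\Big).$$
Multiply by $w_\gamma$, sum over $\gamma$, and use $F_e\int_0^1d_e(\tau F_e)\,d\tau=\int_0^{F_e}d_e(x)\,dx$. ∎

## Appendix B: Proof of Lemma II

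Choose $L$ lossy links that meet every path. Starting from $Q$, put each of them in outage independently with probability $1/L$. Call the resulting product law $Q'$.

The point mass at an outage has density at most $e^\beta$ and relative entropy at most $\beta$. Hence the densities $r_e=dQ'_e/dP_e$ are at most $e^\beta$, and convexity gives
$$\sum_eD(Q'_e\|P_e)\le D+\beta.$$
Moreover, $\mathbb E_{Q'}\{Z\}\le(1-1/L)R$. By Markov's inequality, $Q'\{Z<R\}\ge1/L$.

For $\eta>0$ and $0\le r\le e^\beta$,
$$r^{1+\eta}-1-(1+\eta)(r-1)\le\eta(1+\eta)e^{\eta\beta}\,(r\log r-r+1).$$
Indeed, both sides vanish with their first derivatives at $r=1$, and the second derivatives satisfy the same inequality. Set $\eta=t/(1+\beta)$ with $0<t\le1$, so that $(1+\eta)e^{\eta\beta}\le e^t$. Taking expectations gives
$$\log\mathbb E\{r_e^{1+\eta}\}\le\eta e^tD(Q'_e\|P_e).$$
By Hölder's inequality,
$$Q'\{Z<R\}^{1+\eta}\le P_E^{\,\eta}\prod_e\mathbb E\{r_e^{1+\eta}\}.$$
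Therefore,
$$\log\frac1{P_E}\le e^t(D+\beta)+\Big(1+\frac{1+\beta}t\Big)\log L\le D+2tD+3B+\frac Bt,$$
where we used $e^t\le1+2t$. Choose $t=\min\{1,\sqrt{B/D}\}$. The right side is then at most $D+3\sqrt{BD}+4B$, which proves the lemma. ∎

The proof uses only the independence of the links, the probability of an outage, and the fact that an outage stops every path through the link. It therefore also applies to the model (9), with laws on trajectories.

## Appendix C: Proof of Theorem I

**Sketch of the proof:** We tilt each link by its load at a maximizer of $\Phi$. The optimality conditions show that this tilt has cost at most the flow value, and that it brings the mean of $Z$ down to at most $R$ for every feasible allocation.

**Proof:** Since $\mathbb P\{Z=0\}\ge e^{-\beta L}$, Lemma I gives $R\Phi(\theta\rho)\le\beta L-R\theta$. Thus
$$\Phi(\theta\rho)\ge0\quad\Longrightarrow\quad\theta\le\beta L/R. \tag{12}$$
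As $\Phi(0)=0$, the maximum defining $\mathcal F(W)$ is attained. Lemma I then gives the lower bound in (5).

For the upper bound, let $w$ maximize $\Phi$ over the convex cone generated by $\mathcal A(W/R)$. Put
$$s_e=v_e(F_e),\qquad z_\gamma=\sum_{e\in\gamma}d_e(F_e).$$
We have $\partial\Phi/\partial w_\gamma=\ell-z_\gamma$. The necessary and sufficient conditions for optimality over the cone are
$$\sum_\gamma w_\gamma(\ell-z_\gamma)=0,\qquad\sum_\gamma\rho'_\gamma z_\gamma\ge\ell\quad\text{for all }\rho'\in\mathcal A(W/R). \tag{13}$$
The first condition gives
$$\mathcal F(W/R)=\sum_e\int_0^{F_e}\log\frac{v_e(x)}{s_e}\,dx\ \ge\ \sum_e\int_0^{F_e}(v_e(x)-s_e)\,dx=\sum_eI_e(s_e), \tag{14}$$
where we used $s_e\le v_e(x)\le1$ and (3).

We next claim that every $\rho\in\mathcal A(W)$ satisfies
$$M:=\sum_\gamma\rho_\gamma\prod_{e\in\gamma}s_e\le R. \tag{15}$$
Suppose that $M>R$, and define the allocation $\rho'_\gamma=\rho_\gamma e^{-z_\gamma}/M$. Then $\rho'\le\rho/R$, so $\rho'\in\mathcal A(W/R)$. Jensen's inequality gives
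$$\sum_\gamma\rho'_\gamma z_\gamma\le\log\sum_\gamma\rho'_\gamma e^{z_\gamma}=\log\frac1M<\ell,$$
which contradicts (13). This proves (15). Lemma II with $Q_e=P_e^{F_e}$ now gives the upper bound in (5).

Without bandwidth limits, $\rho'$ may be concentrated on any single path, so (13) is equivalent to (7). The vector with entries $\max\{s_e,R\}$ is then feasible for $\mathcal D$. Since $I_e$ is nonincreasing, (14) yields $\mathcal D\le\mathcal F$.

Finally, let $s^\star$ attain $\mathcal D$. It exists by compactness and lower semicontinuity. If $s_e^\star\ge\mathbb E\{y_e\}$, take $Q_e=P_e$. Otherwise the link is lossy, because $I_e(s_e^\star)$ is finite, and we take the tilted law with mean $s_e^\star$. The total relative entropy is $\mathcal D$, and every path has mean delivery at most $R$. Lemma II gives the upper bound in (6). ∎

## Appendix D: Proof of Theorem II

Using the same tilt on all the copies of a link shows that the bundled network has cut value at most $n\mathcal D$. It also has $B=O(\log n)$. Thus (6) gives $\limsup U_n/n\le\mathcal D$. For the lower bound, we may assume that $\mathcal D>0$.

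*Convexity.* Put $h_e(z)=I_e(e^{-z})$. For $s=e^{-z}$, we have $h_e'(z)=\lambda s$, where $v_e(\lambda)=s$ if $s<\mathbb E\{y_e\}$, and $\lambda=0$ otherwise. By (2),
$$\frac d{d\lambda}\big(\lambda v_e(\lambda)\big)\ge v_e(\lambda)\big(1-\lambda(1-v_e(\lambda))\big).$$
By (8), this is nonnegative as long as $v_e(\lambda)\ge R^2$. Hence $h_e$ is convex and continuously differentiable on $[0,2\ell]$.

*The allocation.* Minimize $\sum_eh_e(z_e)$ over $[0,2\ell]^m$, subject to $\sum_{e\in\gamma}z_e\ge\ell$ for all $\gamma$. Truncating at $\ell$ preserves feasibility and does not increase the cost. So there is a minimizer $z^\star\in[0,\ell]^m$, and the minimum is $\mathcal D$. Put $s_e^\star=e^{-z_e^\star}$.

The Karush-Kuhn-Tucker conditions give multipliers $\omega_\gamma\ge0$ such that
$$h_e'(z_e^\star)=\sum_{\gamma\ni e}\omega_\gamma,\qquad\prod_{e\in\gamma}s_e^\star=R\ \text{ whenever }\omega_\gamma>0.$$
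The multipliers of the constraints $z_e\ge0$ vanish because $h_e'(0)=0$. Since $\mathcal D>0$, we have $\omega\ne0$. Take $\rho$ proportional to $\omega$, and split the share of each path uniformly over all choices of copies. The delivered fraction is then (1), with $y_e$ replaced by its average over the $n$ copies.

By the upper bound in Cramér's theorem in $\mathbb R^m$ [17], it suffices to show that, for $s\in[0,1]^m$,
$$\sum_\gamma\rho_\gamma\prod_{e\in\gamma}s_e\le R\quad\Longrightarrow\quad\sum_eI_e(s_e)\ge\mathcal D. \tag{16}$$

*Proof of (16).* Write $s_e=s_e^\star r_et_e$, where $r_e=\max\{s_e/s_e^\star,R\}$ and $t_e\in[0,1]$. We claim that
$$I_e(s_e)\ge I_e(s_e^\star)+h_e'(z_e^\star)\,(-\log r_e+1-t_e). \tag{17}$$
For $t_e=1$, this is the convexity of $h_e$. For $t_e<1$, we have $r_e=R$, and the convexity of $I_e$ gives
$$I_e(s_e)\ge I_e(Rs_e^\star)+h_e'(z_e^\star+\ell)(1-t_e).$$
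Then (17) follows from the first case and from $h_e'(z_e^\star+\ell)\ge h_e'(z_e^\star)$.

Fix a path with $\omega_\gamma>0$, and put $r=\prod_{e\in\gamma}r_e$ and $t=\prod_{e\in\gamma}t_e$. If $t<1$, one factor of $r$ equals $R$, and each other factor is at most $1/s_e^\star$. Since $\prod_{e\in\gamma}s_e^\star=R$, this implies $r\le1$. In all cases, $(1-r)(1-t)\ge0$, and so
$$\sum_{e\in\gamma}(-\log r_e+1-t_e)\ge(1-r)+(1-t)\ge1-rt=1-\frac1R\prod_{e\in\gamma}s_e.$$
Summing (17) over the links gives
$$\sum_eI_e(s_e)\ge\mathcal D+\sum_\gamma\omega_\gamma\Big(1-\frac1R\prod_{e\in\gamma}s_e\Big),$$
which proves (16). ∎

## Appendix E: Proof of Lemma III

1) Let $A_i(t)=\mathbb E\{\exp(-\int_0^tzY)\mid Y(t)=i\}$. The process is reversible, so
$$A_0'=\mu_b(A_1-A_0),\qquad A_1'=\mu_g(A_0-A_1)-zA_1,\qquad A_0(0)=A_1(0)=1. \tag{18}$$
The ratio $r=A_1/A_0$ satisfies $r'=(1-r)(\mu_g+\mu_br)-zr$. If $z\le\tilde z$, the difference $r-\tilde r$ starts at zero and solves a linear equation with the nonnegative forcing term $(\tilde z-z)\tilde r$. Hence $r\ge\tilde r$. The same holds for the corresponding ratio on $[t,T]$. By the Markov property, $s^z(t)/(1-s^z(t))$ is $\pi_g/\pi_b$ times the product of these two ratios.

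2) For constant $z>0$, the function $1-s^z(t)$ is a positive multiple of $A_0(t)A_0(T-t)$, and is therefore symmetric. By (18),
$$A_0(t)=c_1e^{-\chi_1t}+c_2e^{-\chi_2t},\qquad0<\chi_1<\chi_2.$$
The conditions $A_0(0)=1$ and $A_0'(0)=0$ imply $c_1c_2<0$. The product $A_0(t)A_0(T-t)$ is a constant plus $c_1c_2$ times a sum of two exponentials in $t$, so it is concave. For $z=0$, the function $s^z$ is constant.

3) Put
$$\kappa=\sqrt{\frac{\mu_b(1-s)}{\mu_gs}}\ge1,\qquad c=\mu_g(\kappa-1)+\mu_b(1-1/\kappa).$$
Take the stationary chain with rates $\kappa\mu_g$ and $\mu_b/\kappa$. Its good state has probability $s$. The number of good-to-bad jumps minus the number of opposite jumps is $Y(0)-Y(T)$. Hence the logarithm of its density is
$$\log\frac{1-s}{\pi_b}+T\mu_b(1-1/\kappa)-(Y(0)+Y(T))\log\kappa-c\int_0^TY(t)\,dt.$$
The mean of this expression under the new law is $J(s)$. The density is largest at the trajectory $Y\equiv0$. That trajectory has probability at least $e^{-\beta}$, so the density is at most $e^\beta$.

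It remains to show that each of the two terms of $J(s)$ is at most $I(s)$. Convexity gives $\mathbb E\{e^{-\lambda y}\}\le\pi_b+\pi_ge^{-\lambda}$, and hence $I(s)\ge D(s\|\pi_g)$.

For the second term, consider the matrix of (18) with $z=c$. It is self-adjoint with respect to $(\pi_b,\pi_g)$. It has the positive eigenvector $(\kappa,1)$, so its largest eigenvalue is the corresponding one, $-\mu_b(1-1/\kappa)$. Thus $\mathbb E\{e^{-cTy}\}\le e^{-T\mu_b(1-1/\kappa)}$, and
$$I(s)\ge T\big[\mu_b(1-1/\kappa)-cs\big]=T\Big(\sqrt{\mu_b(1-s)}-\sqrt{\mu_gs}\Big)^2.$$

4) Let $j(\delta)=J(\pi_g(1-\delta))$, so that $j(0)=j'(0)=0$. We have
$$J''(s)=\frac1{s(1-s)}+\frac{T\sqrt{\mu_g\mu_b}}{2\,(s(1-s))^{3/2}}.$$
For $\delta\le1/4$, replacing $\delta$ by $2\delta$ multiplies $s(1-s)$ by at least $2/3$. Hence $j''(2\delta)\le(3/2)^{3/2}j''(\delta)\le2j''(\delta)$. Integrating twice gives $j(2\delta)\le8j(\delta)$. ∎

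## Appendix F: Proof of Theorem III

*Lower bound.* We repeat Appendix A. Under the tilt $e^{-\tau\theta Z}$, and given all the other links, link $e$ is tilted by a step function $z$ with $0\le z\le\tau F_e/T$. Let $\sigma_e(t)$ be $s^z(t)$ for the constant $z=\tau F_e/T$. Part 1 of Lemma III gives
$$\mathbb E_\tau\Big\{\prod_{e\in\gamma}Y_e(t)\Big\}\ge\prod_{e\in\gamma}\sigma_e(t).$$
By part 2, every $\sigma_e$ is a nondecreasing function of $|t-T/2|$. By Chebyshev's integral inequality, the time average of the product is at least the product of the time averages, which is $\prod_{e\in\gamma}v_e(\tau F_e)$. This replaces (11), and the rest of Appendix A is unchanged.

*First upper bound.* Take the numbers $s_e$ of Appendix C, and use the laws of Lemma III, part 3. By (15), the mean of $Z$ is at most $R$. By (14), the relative entropy is at most $2\mathcal F(W/R)$. Lemma II applies.

*Second upper bound.* Let $w$ satisfy (7), and write $s_e=v_e(F_e)=\pi_{g,e}(1-\delta_e)$. If $F_e=0$, then $\delta_e=0$. Otherwise $e$ lies on a used path, so $s_e\ge R$. In both cases $0\le\delta_e\le\alpha$.

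Under the tilt $e^{-F_ey_e}$, the probability of the good state at time $t$ has the form $\pi_{g,e}(1-\delta_e\xi_e(t))$. By parts 1 and 2 of Lemma III, $\xi_e$ is nonnegative and concave, with average $1$. We take $\xi_e=1$ if $\delta_e=0$.

Put $\eta=\alpha/(6R)$. Let $Q_e$ be the mixture that gives weight $1-\eta$ to this tilted law, and weight $\eta$ to the law of part 3 with $s=\pi_{g,e}(1-2\delta_e)$. Its density is at most $e^\beta$. By convexity and parts 3 and 4,
$$D(Q_e\|P_e)\le(1-\eta+16\eta)I_e(s_e)\le(1+4\alpha)I_e(s_e).$$
In view of (14) and Lemma II, it remains to show that every path has mean delivery at most $R$ under $Q$.

The good state now has probability $\pi_{g,e}(1-\delta_e\zeta_e(t))$, where $\zeta_e=(1-\eta)\xi_e+2\eta$. Fix a path. We claim that, whenever $0\le\delta'_e\le\delta_e$ and $\prod_e(1-\delta'_e)\ge R$,
$$\frac1T\int_0^T\prod_e\big(1-\delta'_e\zeta_e(t)\big)\,dt\le\prod_e(1-\delta'_e). \tag{19}$$
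Here and below, products and sums run over the links of the path.

To prove (19), put $k_e=\delta'_e/(1-\delta'_e)$ and $k=\sum_ek_e$. We may assume $k>0$. We have $k\le\prod_e(1+k_e)-1\le\alpha/R=6\eta$. The function $\xi=\sum_ek_e\xi_e/k$ is nonnegative and concave, with average $1$, and
$$\prod_e\frac{1-\delta'_e\zeta_e}{1-\delta'_e}=\prod_e\big(1+k_e(1-\zeta_e)\big)\le\exp\big(-\eta k+(1-\eta)k(1-\xi)\big).$$
Favard's inequality [18] states that, for such a $\xi$ and any convex $\psi$ on $[0,2]$,
$$\frac1T\int_0^T\psi(\xi(t))\,dt\le\frac12\int_0^2\psi(x)\,dx.$$
Thus the average of $e^{a(1-\xi)}$ is at most $(\sinh a)/a\le e^{a^2/6}$. The average of the ratio above is therefore at most $\exp(-\eta k+k^2/6)\le1$, which proves (19).

If $\prod_e(1-\delta_e)\ge R$, apply (19) with $\delta'=\delta$. The mean delivery is then at most $\prod_es_e\le R$. Otherwise, choose $\delta'\le\delta$ with $\prod_e(1-\delta'_e)=R$. Lowering $\delta$ only increases the integrand, so (19) again bounds the mean delivery by $R$. ∎

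## Appendix G: Proof of Theorem IV

By (12), the constraint $\theta\le\Theta$ does not change the maximum. By (2), $0\le d_e'\le1$, so $O(1+\Theta/h)$ steps per link suffice. The replacement changes $\Phi$ by at most $mh\Theta=\epsilon/2$. The maximizer in step 3 therefore satisfies $\Phi(w)\ge\mathcal F(W)-\epsilon$. Lemma I and (5) give the two guarantees.

For listed paths, step 3 is a linear program of polynomial size. For all the paths of a graph, we use as variables the link loads of a source-destination flow of value $\theta$. Such a flow decomposes in polynomial time into at most $m$ paths and some cycles. Discarding the cycles lowers the loads, which preserves feasibility and does not decrease the objective. ∎

## Appendix H: Proof of Theorem V

We use Feige's theorem on maximum coverage [15], in the regular form given by Feige, Lovász and Tetali [16].

**Coverage Theorem.** Fix $\epsilon>0$. The input is an integer $k$ and a family of subsets of a ground set, each containing exactly a fraction $1/k$ of the elements. It is NP-hard to distinguish the following cases.

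- **Yes:** some $k$ of the subsets partition the ground set.
- **No:** for every $x\ge0$, any $xk$ of the subsets cover at most a fraction $1-e^{-x}+\epsilon$ of the elements.

Taking disjoint copies preserves both cases, since $1-e^{-x}$ is concave. We may therefore assume that $k$ is large and that there are at most $k^2$ subsets. Below, $o(1)$ denotes a quantity that tends to zero with $\epsilon$ and $1/k$.

Create one link for each subset and one path for each element. The path consists of the subsets that contain the element. Each of the $m$ links fails with probability $2^{-b}$, where $b=\lceil(\log_2m)/\epsilon\rceil$.

Let $p(\rho)$ be the smallest number of links whose failure destroys more than a fraction $\alpha$ of the block. Then $2^{-bp(\rho)}\le P_E(\rho)\le(m2^{-b})^{p(\rho)}$, so
$$(1-\epsilon)\,b\,p(\rho)\le\log_2\frac1{P_E(\rho)}\le b\,p(\rho).$$
It is thus enough to study $p(\rho)$. In both constructions below, a uniform allocation shows that $U=\Omega(bk)$, while $B=O(b\log k)$. Hence $U/B\to\infty$.

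1) In the Yes case, the $k$ links of the partition carry disjoint parts of the block, with total $1$. Taking the most heavily loaded ones gives $p(\rho)\le\alpha k+1$ for every $\rho$. In the No case, the uniform allocation has
$$p(\rho)\ge-k\log(R+\epsilon)=(\ell-o(1))k.$$
An estimate within any factor $c>\alpha/\ell$ distinguishes the two cases.

2) Add $k$ new paths, each consisting of one new link, and count these links in $m$. Let $\eta$ be the total share of the original paths.

In the Yes case, take $\eta=1/2$ and spread each share uniformly. Every link carries $1/(2k)$, so the optimal value of $p$ is at least $2\alpha k$. On the other hand, the links of the partition show that $p(\rho)\le\alpha k/\eta+1$ whenever $\eta>\alpha$. An allocation within a factor $c$ of the optimum therefore satisfies
$$\eta\le\frac1{2c}+o(1). \tag{20}$$

In the No case, take $\eta=1/(1+R)$ and spread each share uniformly. Suppose that $xk$ original links and $x'k$ new links fail. Since $1-e^{-x}\le\alpha+R(x-\ell)$, the lost fraction is at most
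$$\frac{\alpha+R(x-\ell)+\epsilon+Rx'}{1+R}.$$
This exceeds $\alpha$ only if $x+x'>\alpha+\ell-\epsilon/R$. So the optimal value of $p$ is at least $(\alpha+\ell-o(1))k$. The new links show that $p(\rho)\le\alpha k/(1-\eta)+1$ whenever $1-\eta>\alpha$. As $\alpha+\ell<1$ for $\alpha\le1/3$, an allocation within a factor $c$ of the optimum satisfies
$$1-\eta\le\frac\alpha{c(\alpha+\ell)}+o(1). \tag{21}$$

For $c>\frac12+\frac\alpha{\alpha+\ell}$, the ranges (20) and (21) are disjoint. Reading $\eta$ from the allocation then decides the instance.

Finally, $\alpha/\ell<1-\alpha/2$. This also gives $\frac12+\frac\alpha{\alpha+\ell}<1-\alpha/8$, and hence the two stated values of $c$. ∎
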